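# Nearly Optimal Semidefinite Extended Formulations for Hitting Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buchanan showed that the convex hull of the size-$k$ vertex covers (hitting sets) of an $n$-vertex $d$-uniform hypergraph has a linear extended formulation of size $O(d^kn)$. We determine, up to a factor $O(\log\log d)$, how far the base $d$ can be lowered when semidefinite constraints are allowed. For $k\ge\log d$, there are semidefinite extended formulations of size $(O(d/\log d))^k+O(kn)$. For each large fixed $d$ and all large $k$, some $d$-uniform hypergraphs with $O(k)$ vertices require size $(\Omega(d/(\log d\log\log d)))^k$.

*Keywords:* fixed-parameter tractable, extended formulation, semidefinite programming, hitting set, vertex cover

## 1. Introduction

The bounded search tree for $d$-HITTING SET is a standard example of a fixed-parameter tractable (FPT) algorithm. It picks a hyperedge that is not yet hit and tries each of its $d$ vertices, so it reaches every minimal solution of size at most $k$ within $d^k$ leaves. Buchanan [5] turned this into a statement about the polytope

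$$\mathrm{VC}_k(H):=\mathrm{conv.hull}\left\{x^S \mid S\subseteq V\text{ meets every hyperedge of }H,\ |S|=k\right\}.$$

Here $H=(V,E)$ is a $d$-uniform hypergraph on $n$ vertices and $x^S$ is the 0-1 vector of $S$. A disjunction with one term per minimal cover gives an extended formulation of size $O(d^kn)$.

For graphs, he then lowered the base from 2 to 1.47. For hypergraphs, he observed that $k$ disjoint hyperedges have $d^k$ minimal covers. That example limits the disjunction but not other formulations, since its polytope is a product of simplices. So the correct base could conceivably be close to $d$, close to $\sqrt d$, or smaller still.

In this paper, we nearly determine the base for semidefinite formulations, which include the linear ones. Let $b_d$ be the infimum of all $b$ such that, for this fixed $d$, the polytopes $\mathrm{VC}_k(H)$ have semidefinite extended formulations of size $b^kn^{O(1)}$. Throughout, $\log$ is to base 2.

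### 1.1. Our contributions

We prove that, as $d\to\infty$,

$$\Omega\left(\frac{d}{\log d\,\log\log d}\right)\le b_d\le O\left(\frac{d}{\log d}\right).$$

The upper bound (Theorem 4) gives formulations of size $(Cd/\log d)^k+O(kn)$ for $k\ge\log d$, where $C$ is an absolute constant. It rests on a combinatorial result (Theorem 3). Although there can be $d^k$ minimal covers of size at most $k$, for $k\ge\log d$ each of them is the union of two sets from a single family of size $(O(d/\log d))^k$. Both theorems allow hyperedges with fewer than $d$ vertices. The constants are large, and the upper bound does use semidefinite constraints.

The lower bound (Theorem 6) holds for all large $d$ and all $k$ above a constant multiple of $\log d$. It applies to linear formulations as well. Thus the base in Buchanan's bound cannot be lowered to $d^{1-\epsilon}$, or even to $d/(\log d)^{1+\epsilon}$, in either model.

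### 1.2. Preliminaries and related work

A *cover* is a set of vertices that meets every hyperedge. The *rank* of a hypergraph is the largest size of a hyperedge.

**Definition 1.** *A* semidefinite extended formulation of size $r$ *writes a polytope $P$ as an affine image of an affine slice of the cone of $r\times r$ positive semidefinite (psd) matrices. The least such $r$ is $\mathrm{sxc}(P)$.*

A linear formulation with $r$ inequalities is the diagonal case. Passing to a face does not increase $\mathrm{sxc}$, and $\mathrm{sxc}$ is subadditive under Cartesian products. We need two more standard facts. The first follows from Balas' homogenization, which works unchanged for psd constraints.

**Theorem 1** (cf. Balas [3]). *For nonempty polytopes $P^i$, we have $\mathrm{sxc}(\mathrm{conv.hull}(\bigcup_iP^i))\le\sum_i(\mathrm{sxc}(P^i)+1)$.*

**Theorem 2** (Fiorini et al. [6], Gouveia et al. [9]). *Let $v_i$ be points of a polytope $P$, and let $\ell_j$ be affine functions that are nonnegative on $P$. Then there are psd matrices $P_i,Q_j$ of order $\mathrm{sxc}(P)+1$ with $\ell_j(v_i)=\mathrm{tr}(P_iQ_j)$.*

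We know of no published formulation for $\mathrm{VC}_k(H)$, linear or semidefinite, with base $o(d)$. For the decision problem, the refined search tree of Niedermeier and Rossmanith [14] has base $d-1+O(1/d)$. Gajarský et al. [7] study FPT formulations for independent set and related problems.

As for lower bounds, Göös et al. [8] showed that vertex cover polytopes of graphs can require $2^{\Omega(n/\log n)}$ inequalities. Lee et al. [13] derived semidefinite lower bounds from sum-of-squares degree. Much stronger ones were obtained recently for matching [16] and for constraint satisfaction [12]. Pelleriti and Pokutta [17] proved $2^{\Omega(n)}$ for vertex cover in both models, which gives $b_d\ge c$ for an absolute constant $c>1$. These results lose at least a constant factor in the exponent. Our lower bound can afford to lose only a factor $1-O(1/\log d)$ there.

Our lower bound uses the test functional of Lee et al. [13] and the noise method of Kothari and Lin [12], which was refined in [17]. It also uses overlapping index sets in the manner of Nisan and Wigderson [15]. Other borrowed ideas are credited where they appear.

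## 2. Formulations from Splitting Families

This section reduces the upper bound to a question about set systems. Say that a family $\mathcal F$ *splits* a family $\mathcal S$ if each member of $\mathcal S$ is the union of two disjoint members of $\mathcal F$.

**Lemma 1** (folklore, see [5]). *A hypergraph of rank at most $d$ has at most $d^k$ minimal covers of size at most $k$.*

The next lemma is in essence the exactness of the theta body of a perfect graph [11]. We give a direct proof.

**Lemma 2.** *If $\mathcal F$ splits a nonempty family $\mathcal S$, then $\mathrm{sxc}(\mathrm{conv.hull}\{x^S\mid S\in\mathcal S\})\le2|\mathcal F|$.*

*Proof.* Form a bipartite graph on two copies of $\mathcal F$, joining $A$ to $B$ when they are disjoint and $A\cup B\in\mathcal S$. Consider the constraints

$$\begin{pmatrix}\mathrm{Diag}(a)&Y\\Y^\top&\mathrm{Diag}(b)\end{pmatrix}\succeq0,\qquad \mathbf 1^\top a=\mathbf 1^\top b=\mathbf 1^\top Y\mathbf 1=1,$$

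where $Y_{AB}=0$ for non-edges. Map each solution to $\sum_Aa_Ax^A+\sum_Bb_Bx^B$. Putting weight one on an edge and on its two ends gives $x^{A\cup B}$, so the image contains the polytope.

Conversely, take any solution. The quadratic form vanishes at $(\mathbf 1,-\mathbf 1)$, so this vector is in the kernel and $Y\mathbf 1=a$. Let $I$ be a set of left nodes, with neighborhood $I'$. The form at $(x^I,-x^{I'})$ equals $b(I')-a(I)$, which is therefore nonnegative. By the weighted form of Hall's theorem, some probability distribution on the edges has marginals $a$ and $b$. So the image point is a convex combination of the vectors $x^S$. $\square$

Covers that are not minimal are handled by a random two-coloring, as in color-coding [1].

**Proposition 1.** *Let $k\ge1$. If a family of size $f\ge1$ splits the minimal covers of $H$ of size at most $k$, then*

$$\mathrm{sxc}(\mathrm{VC}_k(H))\le(k+1)(2n+1)+O\left(2^kk^4f\log(2kf)\right).$$

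*Proof.* Let $U$ be the union of those minimal covers, so $|U|\le kf$. For $Y\subseteq V$, let $\Delta(Y,j):=\{x\in[0,1]^Y\mid \mathbf 1^\top x=j\}$. This polytope is integral and has at most $2|Y|$ facets. Let $P_i\subseteq\mathbb R^U$ be the convex hull of the covers of size $i$ inside $U$. Every cover of size $k$ meets $U$ in a cover, so

$$\mathrm{VC}_k(H)=\mathrm{conv.hull}\Big(\bigcup_{i=0}^kP_i\times\Delta(V\setminus U,k-i)\Big).$$

There are at most $(2|U|+1)^k$ pairs $(S,X)$ of disjoint subsets of $U$ with $|S\cup X|\le k$. A uniformly random $Y\subseteq U$ contains $X$ and avoids $S$ with probability at least $2^{-k}$. Hence some collection $\mathcal Y$ of $O(2^kk\log(2kf))$ sets has such a $Y$ for every pair.

Let $M_{j,Y}\subseteq\mathbb R^{U\setminus Y}$ be the convex hull of the minimal covers of size $j$ that avoid $Y$. Then

$$P_i=\mathrm{conv.hull}\Big(\bigcup_{j\le i}\ \bigcup_{Y\in\mathcal Y}M_{j,Y}\times\Delta(Y,i-j)\Big).$$

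By Lemma 2, each nonempty piece has a formulation of size at most $2f+2kf$. Two applications of Theorem 1 finish the proof. $\square$

## 3. Improved FPT Formulations for Hitting Set

We now construct small splitting families. The plan is to show that many minimal covers are unions of two sets that are each shared by many other covers.

For a family $\mathcal S$ of $k$-sets, let $\deg(T)$ be the number of members that contain $T$. Call $\mathcal S$ *$q$-spread* if $|\mathcal S|=q^k$ and

$$\rho(T):=\deg(T)/q^{k-|T|}\le2^k\quad\text{for every set }T.$$

The *link* of $A$ is $\mathcal S_A:=\{S\setminus A\mid A\subseteq S\in\mathcal S\}$. Passing to a spread link is familiar from work on sunflowers [2]. Our choice of link also ensures that the product $kq$ does not decrease.

**Lemma 3.** *Let $\mathcal S$ be a nonempty family of $j$-sets, $j\ge1$. There is a set $A$ with $k:=j-|A|\ge1$ such that $\mathcal S_A$ is $q$-spread for some $q$ with $kq\ge j|\mathcal S|^{1/j}$.*

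*Proof.* Among sets with $|A|<j$, maximize $(j-|A|)\deg(A)^{1/(j-|A|)}$, and put $q:=\deg(A)^{1/k}$. Comparison with the empty set gives $kq\ge j|\mathcal S|^{1/j}$. Let $T$ be disjoint from $A$, and put $i:=k-|T|$. If $i\ge1$, maximality gives $\deg(A\cup T)\le(kq/i)^i\le\binom kiq^i\le2^kq^i$. The case $i\le0$ is trivial. $\square$

Put $K:=2^{24}$. Relative to a $q$-spread family of $k$-sets, call $T$ a *piece* if $|T|\le k/4$ and $\rho(T)\ge32^{-k}$. The random set in the next proof comes from the probabilistic proof of Bollobás' set-pairs inequality [4].

**Lemma 4.** *Let $\mathcal S$ be a $q$-spread family of minimal covers of size $k\ge1$ in a hypergraph of rank at most $d$. Suppose that $q\ge2K$ and $0\le w\le kq/(Kd)$. Then, for at least three quarters of the sets $S\in\mathcal S$, every $W\subseteq S$ with $|W|\le w$ lies in a piece $T\subseteq S$.*

*Proof.* Suppose that more than $q^k/4$ sets $S$ fail. For each of them, fix a set $W(S)$ that witnesses the failure. By minimality, each $v\in W(S)$ has a hyperedge $e_v$ with $e_v\cap S=\{v\}$. Put $Z(S):=\bigcup_{v\in W(S)}(e_v\setminus\{v\})$.

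Let $R$ contain each vertex independently with probability $p:=K/q\le1/2$. Let $\mathcal E_S$ be the event that $R$ contains $S$ and avoids $Z(S)$. Since $|Z(S)|\le wd\le k/p$,

$$\Pr[\mathcal E_S]\ge p^k(1-p)^{k/p}\ge(p/4)^k.$$

Let $X$ count the events $\mathcal E_S$ that occur. Then $\mathbb EX\ge(K/16)^k$. Moreover,

$$\sum_S\Pr[\mathcal E_S]\,\mathbb E[X\mid\mathcal E_S]=\mathbb EX^2\ge(\mathbb EX)^2,$$

so some failing $S$ has $\mathbb E[X\mid\mathcal E_S]\ge(K/16)^k$.

Condition on $\mathcal E_S$. Then $e_v\cap R=\{v\}$ for $v\in W(S)$, so every cover inside $R$ contains $W(S)$. A given $S'$ lies in $R$ with conditional probability at most $p^{|S'\setminus S|}$. Grouping the sets $S'$ by $T=S\cap S'$ yields

$$(K/16)^k\le\sum_{W(S)\subseteq T\subseteq S}\deg(T)\,p^{k-|T|}=\sum_{W(S)\subseteq T\subseteq S}\rho(T)K^{k-|T|}.$$

One of these at most $2^k$ sets therefore has $\rho(T)\ge K^{|T|}32^{-k}$. As $\rho(T)\le2^k$, we get $|T|\le k/4$. So $T$ is a piece, contrary to the choice of $W(S)$. $\square$

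The next lemma is a counting version of the submodularity of entropy.

**Lemma 5.** *In a $q$-spread family of $k$-sets, $k\ge1$, at least three quarters of the members $S$ satisfy*

$$\rho(T_1\cup T_2)\ge40^{-k}\rho(T_1)\rho(T_2)\quad\text{for all }T_1,T_2\subseteq S.$$

*Proof.* Define

$$\sigma(S):=\sum_{T_1,T_2\subseteq S}\frac{\deg(T_1)\deg(T_2)}{\deg(T_1\cup T_2)\deg(T_1\cap T_2)}.$$

A pair $(T_1,T_2)$ appears for exactly $\deg(T_1\cup T_2)$ sets $S$. Grouping the pairs by their intersection $I$, which has positive degree, gives

$$\sum_S\sigma(S)\le\sum_I\frac{\big(\sum_{T\supseteq I}\deg(T)\big)^2}{\deg(I)}=\sum_I4^{k-|I|}\deg(I)=5^k|\mathcal S|.$$

By Markov's inequality, at least three quarters of the members have $\sigma(S)\le4\cdot5^k\le20^k$. Replacing $\deg$ by $\rho$ does not change the terms of $\sigma(S)$, since the powers of $q$ cancel. The claim now follows from $\rho(T_1\cap T_2)\le2^k$. $\square$

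**Lemma 6.** *In the setting of Lemma 4, let $w$ be a positive integer with $q^w\ge2^{110k}$. Then at least half of the members of $\mathcal S$ are unions of two disjoint sets of degree at least $q^{2w/5}$.*

*Proof.* At least half of the members $S$ satisfy the conclusions of both Lemma 4 and Lemma 5. Such an $S$ is a union of pieces. Write it as a union of as few pieces as possible, say $m$. Then $m\ge4$.

Let $T$ be the union of $j$ of these pieces, where $1\le j\le\lceil m/2\rceil$. If $|S\setminus T|\le(m-j-1)w$, then Lemma 4 covers $S\setminus T$ by $m-j-1$ pieces inside $S$. This contradicts the choice of $m$. Hence

$$|S\setminus T|>(\lfloor m/2\rfloor-1)w\ge mw/5.$$

Repeated use of Lemma 5 gives $\rho(T)\ge(32\cdot40)^{-mk}\ge2^{-11mk}$. Therefore

$$\deg(T)\ge q^{mw/5}2^{-11mk}\ge q^{mw/10}\ge q^{2w/5}.$$

Apply this to the union $T$ of the first $\lceil m/2\rceil$ pieces and to the union $T'$ of the others. The sets $T$ and $T'\setminus T$ are as required, because removing elements cannot lower a degree. $\square$

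**Theorem 3.** *There is an absolute constant $C$ with the following property. If $d\ge2$, $k\ge\log d$, and $H$ has rank at most $d$, then the minimal covers of $H$ of size at most $k$ are split by a family of at most $(Cd/\log d)^k$ sets.*

*Proof.* Put $q_0:=10Kd/\log d$, and note that $q_0\ge\max\{\sqrt d,2K\}$. Start $\mathcal F$ with the empty set and all minimal covers of size at most $k/2$. By Lemma 1, these are at most $1+q_0^k$ sets.

Fix $j$ with $k/2<j\le k$, and put $M:=(44q_0)^j$. Let $\mathcal S$ be the family of minimal covers of size $j$ that are not yet split. Suppose that $|\mathcal S|=s^j\ge M$.

Lemma 3 gives a $q$-spread link $\mathcal S_A$ of $\ell$-sets with $\ell q\ge js$. In particular, $q\ge s\ge44q_0$. The members of $\mathcal S_A$ are minimal covers of the hypergraph formed by the hyperedges that avoid $A$. Put $w:=\lfloor\ell q/(Kd)\rfloor$. Since $js/(Kd)\ge440j/\log d\ge1$, we have $w\ge js/(2Kd)$. Thus

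$$q^w\ge d^{w/2}\ge2^{5js/(2q_0)}\ge2^{110\ell}.$$

So Lemma 6 applies to $\mathcal S_A$, and $q^{2w/5}\ge2^{js/q_0}$.

The degrees in $\mathcal S_A$ sum to $2^\ell|\mathcal S_A|$. Hence at most $2^j2^{-js/q_0}|\mathcal S_A|$ sets $T$ have degree at least $2^{js/q_0}$. For each of them, add $T$ and $A\cup T$ to $\mathcal F$. This splits at least $|\mathcal S_A|/2$ members of $\mathcal S$. Using $2^{-x}\le x^{-2}$ for $x\ge4$, the number of sets added per newly split cover is at most

$$4\cdot2^j2^{-js/q_0}\le\frac{4\cdot2^jq_0^{2j}}{|\mathcal S|^2}.$$

Repeat until $|\mathcal S|<M$. The total number of sets added is at most

$$4\cdot2^jq_0^{2j}\sum_{i\ge1}\frac1{\max\{i,M\}^2}\le\frac{12\cdot2^jq_0^{2j}}{M}\le q_0^j.$$

Then add the remaining members of $\mathcal S$ themselves. After all $j$ have been treated, $|\mathcal F|\le1+q_0^k+k(45q_0)^k$. $\square$

**Theorem 4.** *There is an absolute constant $C$ such that, for $d\ge2$ and $k\ge\log d$, every $n$-vertex hypergraph $H$ of rank at most $d$ satisfies*

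$$\mathrm{sxc}(\mathrm{VC}_k(H))\le\left(\frac{Cd}{\log d}\right)^k+(k+1)(2n+1).$$

*Proof.* Apply Proposition 1 to the family from Theorem 3. Since $\log d\le k$, we have $\log(2kf)=O(k^2)$. The factor $O(2^kk^6)$ is absorbed by enlarging $C$. $\square$

## 4. Low-Degree Factors of Noisy Matrix Functions

The lower bound needs an analytic fact: after noise, a psd-valued function on a cube is very close to a low-degree sum of squares. Kothari and Lin [12] prove a result of this kind with a logarithmic loss. Pelleriti and Pokutta [17] obtain an approximation theorem with a linear exponent. We claim no novelty for Proposition 2 below, but we prove it in the form that we need. The variance step and the degree thresholds come from [12].

All functions in this section are matrix-valued functions on a cube $\{\pm1\}^\Omega$, and all matrix relations hold pointwise. We write $\|Q\|$ for the largest operator norm of a value of $Q$. The Fourier expansion of $B$ is $\sum_S\hat B(S)\chi_S$.

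Let $J_t\subseteq\Omega$ contain each coordinate independently with probability $1-e^{-t}$. The *noise operator* $\mathrm T_t$ takes the expected value after the coordinates in $J_t$ are resampled. Thus $\mathrm T_t\chi_S=e^{-t|S|}\chi_S$.

For $\gamma\subseteq J\subseteq\Omega$, put $B_{J,\gamma}:=\sum_{S\cap J=\gamma}\hat B(S)\chi_{S\setminus J}$. Define

$$\mathrm{Hi}_{\tau,\lambda}(B):=\mathbb E_{J=J_\tau}\sum_{\gamma\subseteq J,\ |\gamma|>\lambda\tau}B_{J,\gamma}B_{J,\gamma}^\top.$$

Let $\mathrm{Lo}_{\tau,\lambda}(B)$ consist of the matrices $\sqrt{\Pr[J_\tau=J]}\,B_{J,\gamma}$ with $|\gamma|\le\lambda\tau$, placed side by side. Parseval's identity on the coordinates in $J$ gives

$$\mathrm T_\tau(BB^\top)=\mathrm{Lo}_{\tau,\lambda}(B)\,\mathrm{Lo}_{\tau,\lambda}(B)^\top+\mathrm{Hi}_{\tau,\lambda}(B).\tag{1}$$

The map $\mathrm{Hi}$ is additive when matrices are placed side by side, and $\mathrm{Hi}(B+B')\preceq2\,\mathrm{Hi}(B)+2\,\mathrm{Hi}(B')$.

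**Lemma 7.** *Let $0<\tau\le\tau'$ and $0\le\lambda<\lambda'$. Then*

$$\mathrm{Hi}_{\tau',\lambda'}(\mathrm{Lo}_{\tau,\lambda}(B))\preceq\varepsilon\,\mathrm T_{\tau+\tau'}(BB^\top),\qquad\varepsilon:=\exp\left(-\frac{(\lambda'-\lambda)^2\tau}{8\lambda'}\right).$$

*Proof.* Let $J=J_\tau$ and $J'=J_{\tau'}$ be independent. Then $U:=J\cup J'$ is distributed as $J_{\tau+\tau'}$. The function $(B_{J,\gamma})_{J',\gamma'}$ equals $B_{U,\gamma\cup\gamma'}$ if $\gamma'$ avoids $J$, and is zero otherwise. So the left side equals

$$\mathbb E_U\sum_{\eta\subseteq U}\Pr\big[\,|\eta\cap J|\le\lambda\tau,\ |\eta\setminus J|>\lambda'\tau'\ \big|\ U\big]\,B_{U,\eta}B_{U,\eta}^\top.$$

It suffices to bound each probability by $\varepsilon$.

Given $U$, its elements lie in $J$ independently, with probability $(1-e^{-\tau})/(1-e^{-\tau-\tau'})\ge\pi:=\tau/(\tau+\tau')$. The event is decreasing in $Z:=|\eta\cap J|$, so we may take $Z$ to be binomial with mean $\mu=\pi|\eta|$. On the event,

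$$\mu-Z=\pi(|\eta|-Z)-(1-\pi)Z\ge\frac{(\lambda'-\lambda)\tau\tau'}{\tau+\tau'}\ge a_0:=\frac{(\lambda'-\lambda)\tau}2.$$

Hence $\mu-Z\ge a:=\max\{a_0,\mu-\lambda\tau\}$. By the Chernoff bound, the probability is at most $\exp(-a^2/(2\mu))$. Finally,

$$\frac{a^2}{2\mu}\ge\frac{a^2}{2(a+\lambda\tau)}\ge\frac{a_0^2}{2(a_0+\lambda\tau)}\ge\frac{a_0^2}{2\lambda'\tau}=\ln\frac1\varepsilon.\qquad\square$$

Call a tuple $(t,\tau,\lambda,\delta,\beta)$ *attainable* if every psd-valued $Q$ admits functions $B$ and $A$ with

$$\mathrm T_tQ=BB^\top+AA^\top,\qquad\mathrm{Hi}_{\tau,\lambda}(B)\preceq\delta\,\mathrm T_{t+\tau}Q,\qquad\|AA^\top\|\le\beta\|Q\|.$$

**Lemma 8.** *The following hold.*

1. *The tuple $(\tau,\tau,\lambda,e^{-\lambda\tau/8},1/4)$ is attainable for all $\tau,\lambda>0$.*
2. *If $(t,\tau,\lambda,\delta,\beta)$ is attainable, then so is $(2t,\tau,\lambda,2\delta,\beta^2)$.*
3. *If $(t,\tau,\lambda,\delta,\beta)$ is attainable and $\delta\le1/2$, then so is $(t+\tau,\tau',\lambda',2\varepsilon+10\delta^2,2\beta)$, with $\tau',\lambda',\varepsilon$ as in Lemma 7.*

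*Proof.* For the first claim, take $B:=\mathrm{Lo}_{\tau,0}(Q^{1/2})$ and $AA^\top:=\mathrm{Hi}_{\tau,0}(Q^{1/2})$. The latter is unchanged if we subtract the constant $\frac12\|Q\|^{1/2}I$ from $Q^{1/2}$. By (1), its norm is therefore at most $\|Q\|/4$. Lemma 7 gives the bound on $\mathrm{Hi}_{\tau,\lambda}(B)$.

For the second claim, use the hypothesis twice to write $\mathrm T_tQ=B_1B_1^\top+Q_1$ and $\mathrm T_tQ_1=B_2B_2^\top+Q_2$. Then $\|Q_2\|\le\beta^2\|Q\|$. The operator $\mathrm T_t$ is an average of translations of the cube, and $\mathrm{Hi}$ commutes with translations. So placing scaled translates of $B_1$ side by side gives a function $\tilde B$ with

$$\tilde B\tilde B^\top=\mathrm T_t(B_1B_1^\top),\qquad\mathrm{Hi}(\tilde B)=\mathrm T_t\,\mathrm{Hi}(B_1).$$

Take $B:=[\tilde B\mid B_2]$ and $AA^\top:=Q_2$. Since $Q_1\preceq\mathrm T_tQ$, each block of $B$ contributes at most $\delta\,\mathrm T_{2t+\tau}Q$ to $\mathrm{Hi}(B)$.

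For the third claim, put

$$Q':=\mathrm T_{t+\tau}Q,\quad L:=\mathrm{Lo}_{\tau,\lambda}(B),\quad G:=\mathrm{Hi}_{\tau,\lambda}(B),\quad A_1:=(\mathrm T_\tau(AA^\top))^{1/2},\quad F:=[L\mid A_1].$$

Then $Q'=FF^\top+G$ and $G\preceq\delta Q'$, so $G\preceq2\delta FF^\top$. Let $F^+$ be the pseudoinverse of $F$. The matrix $X:=F^+G(F^+)^\top$ satisfies $0\preceq X\preceq2\delta I$ and $Q'=F(I+X)F^\top$.

Partition $X$ according to the two blocks of $F$, and take the block Cholesky factorization

$$I+X=MM^\top,\qquad M=\begin{pmatrix}M_{11}&0\\M_{21}&M_{22}\end{pmatrix},\qquad M_{11}=(I+X_{11})^{1/2},\qquad M_{21}=X_{21}M_{11}^{-1}.$$

Here $\|M_{11}-I\|\le\delta$, $\|M_{21}\|\le2\delta$, and $M_{22}M_{22}^\top\preceq I+X_{22}\preceq2I$.

Define $[B'\mid A']:=FM$, so that $Q'=B'B'^\top+A'A'^\top$. Since $A'=A_1M_{22}$, we have $\|A'A'^\top\|\le2\beta\|Q\|$. Also $B'=L+FW$, where $W$ stacks $M_{11}-I$ on top of $M_{21}$, so $\|W\|^2\le5\delta^2$. By (1) and Lemma 7,

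$$\mathrm{Hi}_{\tau',\lambda'}(B')\preceq2\,\mathrm{Hi}_{\tau',\lambda'}(L)+2\,\mathrm T_{\tau'}(FWW^\top F^\top)\preceq(2\varepsilon+10\delta^2)\,\mathrm T_{\tau'}Q'.\qquad\square$$

**Proposition 2.** *For each $t>0$ there is a constant $C_t$ with the following property. For every $p\ge1$ and every function $Q$ with $r\times r$ psd values, there is a function $L$ such that*

$$0\preceq\mathrm T_tQ-LL^\top\preceq2^{-p}\|Q\|I,\qquad\sum_{|S|>C_tp}\|\hat L(S)\|_F^2\le2^{-p}r\|Q\|.$$

*Proof.* Choose an integer $u$ with $2p\le2^u<4p$, and put $\theta:=t/7$. For indices up to $2u$, define

$$\tau_i:=2^{i/2-u}\theta,\qquad\lambda_0:=1040/\tau_0,\qquad\lambda_{i+1}:=\lambda_i+\lambda_0\big(2^{-i/4}+2^{(i-2u)/4}\big).$$

Then $\lambda_i\le13\lambda_0$. For the step from $(\tau_i,\lambda_i)$ to $(\tau_{i+1},\lambda_{i+1})$, the error in Lemma 7 is therefore

$$\varepsilon_i\le e^{-10(1+2^{i-u})}\le2^{-14(1+2^{i-u})}.$$

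We first shrink $\beta$. For $0\le i\le u$, the tuple

$$(t_i,\ \tau_i,\ \lambda_i,\ 2^{-6},\ 2^{-1-2^i})$$

is attainable, where $t_0:=\tau_0$ and $t_{i+1}:=2t_i+\tau_i$. The case $i=0$ is part 1 of Lemma 8. The induction step applies part 2 and then part 3, using $2\cdot2^{-14}+10\cdot2^{-10}\le2^{-6}$.

We next shrink $\delta$. For $0\le j\le u$, the tuple

$$(t_{u+j},\ \tau_{u+j},\ \lambda_{u+j},\ 2^{-5-2^j},\ 2^{j-1-2^u})$$

is attainable, where now $t_{i+1}:=t_i+\tau_i$. The induction step is part 3, using $2\varepsilon_{u+j}+10\cdot2^{-10-2^{j+1}}\le2^{-5-2^{j+1}}$.

In the last tuple, $\delta+\beta\le2^{u-2^u}\le2^{-p}$ and $\tau_{2u}=\theta$. Summing geometric series gives $t_u\le3\theta$ and $t':=t_{2u}+\theta\le7\theta=t$. Apply the last tuple to $\mathrm T_{t-t'}Q$ to obtain $B$, and put $L:=\mathrm{Lo}_{\theta,\lambda_{2u}}(B)$. The first conclusion follows from (1).

For the second, the sum in question is at most

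$$\sum_{|S|>C_tp}\|\hat B(S)\|_F^2\,\Pr\big[\,|S\cap J_\theta|\le\lambda_{2u}\theta\,\big].$$

We have $\lambda_{2u}\theta\le13\cdot1040\cdot4p$, while $|S\cap J_\theta|$ is binomial with mean at least $(1-e^{-\theta})C_tp$. So each probability is at most $2^{-p}$ when $C_t$ is large enough. Finally, $\sum_S\|\hat B(S)\|_F^2=\mathbb E\,\mathrm{tr}(BB^\top)\le r\|Q\|$. $\square$

## 5. Lower Bounds for Hitting Set

Our hypergraphs are built from parity systems that fool low-degree sums of squares.

**Theorem 5** (Grigoriev [10], Schoenebeck [18]). *There are a constant $\alpha\in(0,1)$ and a positive integer $\kappa$ such that the following holds for all large $\nu$. There is a system of $\kappa\nu$ equations $z_az_{a'}z_{a''}=\pm1$ over $z\in\{\pm1\}^\nu$, each on three distinct variables, and there is a function $D:\{\pm1\}^\nu\to\mathbb R$, such that:*

1. *every $z$ violates at least a quarter of the equations;*
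2. *$\mathbb ED=1$, and $\mathbb E[Dz_az_{a'}z_{a''}]$ equals the right-hand side for each equation;*
3. *$\mathbb E[D\phi^2]\ge0$ for every polynomial $\phi$ of degree at most $\alpha\nu$;*
4. *$|D|\le2^\nu$.*

Here $D$ is the function whose Fourier coefficients are the pseudo-moments constructed in those papers. These lie in $\{0,\pm1\}$, which gives item 4.

Let $f(z)\in[0,1]$ be the fraction of violated equations minus $1/4$, and fix $t$ by $e^{-3t}=3/4$. Item 2 gives

$$\mathbb E[D\cdot\mathrm T_tf]=\tfrac14-\tfrac12e^{-3t}=-\tfrac18.\tag{2}$$

Put $h:=\lceil\alpha\nu\rceil$. Given sets $\Gamma_1,\dots,\Gamma_\nu\subseteq[N]$ and an integer $q\ge2$, let

$$\Omega:=\{(a,\sigma)\mid a\in[\nu],\ \sigma\in[q]^{\Gamma_a}\}.$$

Each $\xi\in[q]^N$ selects the $\nu$ coordinates $\Omega_\xi:=\{(a,\xi|_{\Gamma_a})\mid a\in[\nu]\}$. For $y\in\{\pm1\}^\Omega$, let $y^\xi\in\{\pm1\}^\nu$ be the restriction of $y$ to them.

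**Lemma 9.** *Suppose that $N\ge\nu\ge5$ and that any $h$ of the sets $\Gamma_a$ together contain at least $N-\nu$ elements. If $f(y^\xi)=\mathrm{tr}(P_\xi Q(y))$ for all $\xi$ and $y$, with psd matrices of order $r$, then*

$$r\ge\frac{q^{N-\nu}}{10^4\cdot4^\nu\Lambda},\qquad\text{where }\Lambda:=\left(\frac{4eC_tN\log q}{h}\right)^h.$$

*Proof.* We take $C_t\ge1$, so that $\Lambda\ge1$, and we may assume $r\le q^N$.

We begin by normalizing the factors. Restrict all matrices to the range of $\mathbb E_\xi P_\xi$, which can only lower $r$. Then apply a congruence so that $\mathbb E_\xi P_\xi=I$. Now $\mathrm{tr}\,Q(y)\le1$ and $\mathrm{tr}\,P_\xi\le q^{2N}$. Put $W:=\mathbb E_yQ+q^{-2N}I$. Replace $Q$ by $W^{-1/2}QW^{-1/2}$ and $P_\xi$ by $W^{1/2}P_\xi W^{1/2}$. The new factors satisfy

$$\mathbb E_y\,\mathrm{tr}\,Q\le r,\qquad\|Q\|\le q^{2N},\qquad\mathrm{tr}\,P_\xi\le2.$$

Apply Proposition 2 with $p:=4N\log q$. We have $\mathrm{tr}(P_\xi\,\mathrm T_tQ(y))=(\mathrm T_tf)(y^\xi)$. So (2) gives, for every $\xi$,

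$$\mathbb E_y\big[D(y^\xi)\,\|P_\xi^{1/2}L(y)\|_F^2\big]\le-\tfrac18+2^{\nu+1}q^{-2N}\le-\tfrac1{16}.\tag{3}$$

Write $P_\xi^{1/2}L=F_\xi+G_\xi$, where $F_\xi$ collects the Fourier terms with $|S\cap\Omega_\xi|<h$. Put $\eta_\xi:=\mathbb E\|G_\xi\|_F^2$. By orthogonality,

$$\mathbb E\|F_\xi\|_F^2+\eta_\xi=\mathbb E\,\mathrm{tr}(P_\xi LL^\top)\le\mathbb Ef\le1.$$

Once the coordinates outside $\Omega_\xi$ are fixed, each entry of $F_\xi$ has degree at most $\alpha\nu$ in $y^\xi$. Hence $\mathbb E[D(y^\xi)\|F_\xi\|_F^2]\ge0$. By the Cauchy–Schwarz inequality, the left side of (3) is then at least $-3\cdot2^\nu\sqrt{\eta_\xi}$. Consequently,

$$\eta_\xi\ge4^{-\nu}/48^2\quad\text{for every }\xi.\tag{4}$$

Now choose $\xi$ uniformly at random. A given set of $h$ elements of $\Omega$ can lie in $\Omega_\xi$ only if their indices $a$ are distinct. In that case they prescribe at least $N-\nu$ entries of $\xi$. So, for $|S|\le C_tp$,

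$$\Pr\big[\,|S\cap\Omega_\xi|\ge h\,\big]\le\binom{|S|}hq^{\nu-N}\le\Lambda q^{\nu-N}.$$

The total Fourier weight of $L$ is at most $\mathbb E\,\mathrm{tr}\,Q\le r$, and its weight above degree $C_tp$ is at most $rq^{-2N}$. Since $P_\xi\preceq2I$,

$$\mathbb E_\xi\,\eta_\xi\le2r\big(\Lambda q^{\nu-N}+q^{-2N}\big)\le4r\Lambda q^{\nu-N}.$$

Comparing this with (4) proves the lemma. $\square$

**Theorem 6.** *There are absolute constants $c,C,d_0>0$ such that, for all $d\ge d_0$ and $k\ge C\log d$, some $d$-uniform hypergraph $H$ with at most $k\,d^{C\log d\log\log d}$ vertices satisfies*

$$\mathrm{sxc}(\mathrm{VC}_k(H))\ge\left(\frac{c\,d}{\log d\,\log\log d}\right)^k.$$

*Proof.* Put $\nu:=\lfloor k/\log d\rfloor$ and $N:=k-\kappa\nu$. When $C$ and $d_0$ are large, Theorem 5 applies and $5\le\nu\le N\le2\nu\log d$. Let

$$g:=1+\left\lceil\frac{2\log d}{\alpha}\ln(4e\log d)\right\rceil,\qquad q:=\left\lfloor\frac d{3g}\right\rfloor\ge2.$$

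Form each $\Gamma_a$ by $g$ independent uniform draws from $[N]$. The probability that some $h$ of these sets all miss some $\nu$-subset of $[N]$ is at most

$$2^\nu(eN/\nu)^\nu e^{-gh\nu/N}\le\left(4e\log d\cdot e^{-g\alpha/(2\log d)}\right)^\nu<1.$$

Fix sets for which this does not happen. For an equation $j$, let $\Gamma(j)$ be the union of the sets $\Gamma_a$ of its three variables.

The hypergraph has a vertex $[i,s]$ for each $i\in[N]$ and $s\in[q]$. It also has a vertex $\langle j,\sigma\rangle$ for each equation $j$ and each $\sigma\in[q]^{\Gamma(j)}$. The hyperedges are

$$e_i:=\{[i,s]\mid s\in[q]\},\qquad e_{j,\sigma}:=\{\langle j,\sigma\rangle\}\cup\{[i,s]\mid i\in\Gamma(j),\ s\ne\sigma_i\}.$$

Each has at most $3gq\le d$ vertices. Pad each to size $d$ with new vertices of its own. There are at most $kq^{3g}$ hyperedges, and hence at most $kd^{3g+1}$ vertices.

Let $\Phi$ be the face of $\mathrm{VC}_k(H)$ on which the padding variables vanish and the covering inequality of every $e_i$ is tight. A cover on this face picks one vertex $[i,\xi_i]$ for each $i$. It must then contain $\langle j,\xi|_{\Gamma(j)}\rangle$ for each $j$. These $N+\kappa\nu=k$ vertices do form a cover. So the vertices of $\Phi$ correspond exactly to the strings $\xi\in[q]^N$.

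Fix $y$. Whether $y^\xi$ violates equation $j$ depends only on $\xi|_{\Gamma(j)}$. Therefore $\xi\mapsto f(y^\xi)$ is given by an affine function of the variables $x_{\langle j,\sigma\rangle}$, and this function is nonnegative on $\Phi$. By Theorem 2, Lemma 9 applies with $r=\mathrm{sxc}(\Phi)+1$.

We have $h\le\nu\le k/\log d$ and $(N\log q)/h=O(\log^2d)$, so $\Lambda=2^{O(k)}$. Also $q^{(\kappa+1)\nu}\le2^{(\kappa+1)k}$. Thus

$$\mathrm{sxc}(\mathrm{VC}_k(H))\ge\mathrm{sxc}(\Phi)\ge r/2\ge q^{k-(\kappa+1)\nu}\,2^{-O(k)}\ge q^k\,2^{-O(k)},$$

with absolute implied constants. Since $q=\Theta(d/(\log d\log\log d))$, the theorem follows. $\square$

For fixed $d$, these hypergraphs have $O(k)$ vertices, so a factor $n^{O(1)}$ does not affect the base. This proves the lower bound on $b_d$. The upper bound follows from Theorem 4, together with Buchanan's formulation for $k<\log d$.

## 6. Conclusion

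The best base for semidefinite formulations of $d$-HITTING SET is $d/(\log d)^{1+o(1)}$. The base $d$ of the search tree can thus be lowered by an unbounded factor, but by no more than $O(\log d\log\log d)$. The same limit applies to our combinatorial result.

**Remark 1.** *The base in Theorem 3 cannot be replaced by $o(d/(\log d\log\log d))$.*

*Proof.* The vertices of the face $\Phi$ above are minimal covers of size $k$. By Lemma 2, a family that splits them has at least $\mathrm{sxc}(\Phi)/2$ members. $\square$

We have not closed the gap of order $\log\log d$. In our construction, this factor is spent on making any $h$ of the sets $\Gamma_a$ cover all but an $O(1/\log d)$ fraction of $[N]$.

We also leave open whether linear formulations can reach base $o(d)$. Lemma 2 is the only step of our upper bound that needs a semidefinite constraint.

## References

[1] N. Alon, R. Yuster, U. Zwick, Color-coding, Journal of the ACM 42 (4) (1995) 844–856.

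[2] R. Alweiss, S. Lovett, K. Wu, J. Zhang, Improved bounds for the sunflower lemma, Annals of Mathematics 194 (3) (2021) 795–815.

[3] E. Balas, Disjunctive programming: Properties of the convex hull of feasible points, Discrete Applied Mathematics 89 (1998) 3–44.

[4] B. Bollobás, On generalized graphs, Acta Mathematica Academiae Scientiarum Hungaricae 16 (1965) 447–452.

[5] A. Buchanan, Extended formulations for vertex cover, Operations Research Letters 44 (3) (2016) 374–378.

[6] S. Fiorini, S. Massar, S. Pokutta, H. Tiwary, R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, Journal of the ACM 62 (2) (2015) 17.

[7] J. Gajarský, P. Hliněný, H. Tiwary, Parameterized extension complexity of independent set and related problems, arXiv:1511.08841.

[8] M. Göös, R. Jain, T. Watson, Extension complexity of independent set polytopes, SIAM Journal on Computing 47 (1) (2018) 241–269.

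[9] J. Gouveia, P. Parrilo, R. Thomas, Lifts of convex sets and cone factorizations, Mathematics of Operations Research 38 (2) (2013) 248–264.

[10] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theoretical Computer Science 259 (2001) 613–622.

[11] M. Grötschel, L. Lovász, A. Schrijver, Relaxations of vertex packing, Journal of Combinatorial Theory, Series B 40 (3) (1986) 330–343.

[12] P. Kothari, A. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300.

[13] J. Lee, P. Raghavendra, D. Steurer, Lower bounds on the size of semidefinite programming relaxations, in: Proceedings of the 47th Annual ACM Symposium on Theory of Computing, 2015, pp. 567–576.

[14] R. Niedermeier, P. Rossmanith, An efficient fixed-parameter algorithm for 3-Hitting Set, Journal of Discrete Algorithms 1 (1) (2003) 89–102.

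[15] N. Nisan, A. Wigderson, Hardness vs randomness, Journal of Computer and System Sciences 49 (2) (1994) 149–167.

[16] OpenAI, Exponential PSD rank of positively shifted matching matrices, preprint, 2026, available at `github.com/openai/math`.

[17] N. Pelleriti, S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578.

[18] G. Schoenebeck, Linear level Lasserre lower bounds for certain $k$-CSPs, in: Proceedings of the 49th Annual IEEE Symposium on Foundations of Computer Science, 2008, pp. 593–602.
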